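\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\setlist[enumerate,1]{itemsep=0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb R}
\def\ox{\bar x}
\def\oy{\bar y}
\def\oz{\bar z}
\def\tto{\rightrightarrows}
\def\h{\hfill$\square$}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\qri}{qri}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Elementary Proofs for Separation and Normal Cones of\\
Generalized Polyhedral Convex Sets}\\[1ex]
Claude. Autonomous unpublished manuscript
\end{center}

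{\small\noindent{\bf Abstract.} Luan, Nam, Thieu, and Yen
[arXiv:2212.12100] showed that the Ng--Song separation theorem for
polyhedral convex sets (PCS) fails for generalized polyhedral convex sets
(GPCS), while the normal cone intersection rule and the resulting calculus
hold for one PCS and one GPCS. We give short proofs of both results in their
full generality. The intersection rule follows from a single induction,
with no appeal to a separation theorem, the Farkas lemma, or relative
interiors. The failure of separation is seen already for a single point, and
we show that it occurs for every nonempty GPCS that is not a PCS.}

\section{Introduction}

Polyhedral convex sets (PCS) allow one to weaken the qualification
conditions of convex analysis. The usual explanation is Rockafellar's
polyhedral separation theorem \cite[Theorem~20.2]{R}, which Ng and Song
\cite[Theorem~3.1]{NS} extended to locally convex spaces. Intersecting a PCS
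with a closed affine subspace produces a {\em generalized polyhedral convex
set} (GPCS); see~\cite{BS,LYY}.

Luan, Nam, Thieu, and Yen~\cite{LNTY} compared the two classes and reached
two main conclusions. The first is that the Ng--Song theorem is false for
GPCS, even if the other set is closed and affine
\cite[Example~2.8 and Remark~2.9]{LNTY}. The second is an exact calculus
for one polyhedral and one generalized polyhedral object. All of that
calculus comes from the rule $N(\ox;P\cap Q)=N(\ox;P)+N(\ox;Q)$ for a PCS $P$
and a GPCS $Q$ \cite[Theorem~3.3]{LNTY}.

This rule is due to Luan, Yao, and Yen \cite[Theorem~4.10]{LYY}, whose theory
of GPCS is developed from a Minkowski--Weyl representation. The proof
in~\cite{LNTY} uses two substantial facts. One is the formula for the normal
cone to a PCS, which is a form of the Farkas lemma. The other is an
intersection rule under a quasi-relative interior condition
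\cite[Theorem~3.87]{MN}. The latter is derived from the Ng--Song theorem,
which is in turn reduced to Rockafellar's theorem by passing to a quotient
space; see \cite[Sections~3 and~4]{CMNS} for the whole chain.

Our main goal is to replace all of this by one short induction,
Lemma~\ref{key}, which uses only the definition of a normal cone. The idea is
to let the subspace vary during the induction. An inequality is then either
dropped, or turned into an equation and absorbed by the subspace. The closest
earlier argument we know is Bartl's algebraic proof of the Farkas
lemma~\cite{Ba} (see also \cite[Section~4]{DK}), and we owe the case
distinction to it; Remark~\ref{compare} compares the two. Our second goal is
to simplify the counterexamples, and to show by a construction of
Klee~\cite{K} that the Ng--Song theorem holds for no nonempty GPCS other than
a PCS.

Section~\ref{S2} deals with separation. Section~\ref{S3}, which uses only
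Definition~\ref{def} from it, proves the intersection rule and derives the
coderivative calculus. Section~\ref{S4} treats optimal value functions.

\section{Separation and Generalized Polyhedral Convex Sets}\label{S2}

All spaces below are real locally convex Hausdorff spaces, and $X^*$ is the
topological dual of $X$.

\begin{Definition}\label{def}
\begin{enumerate}
\item A {\bf\em PCS} in $X$ is an intersection of finitely many sets
$\{x\mid\la a^*,x\ra\le\alpha\}$ with $a^*\in X^*$ and $\alpha\in\R$.
\item A {\bf\em GPCS} is the intersection of a PCS with a closed affine
subspace.
\end{enumerate}
\end{Definition}

\begin{Definition} Let $Q$ and $\Omega$ be nonempty convex subsets of $X$.
\begin{enumerate}
\item A closed hyperplane $\{x\mid\la x^*,x\ra=\alpha\}$, where
$x^*\in X^*\setminus\{0\}$, {\bf\em separates} $Q$ and $\Omega$ if
$x^*\le\alpha$ on $Q$ and $x^*\ge\alpha$ on $\Omega$.
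\item The {\bf\em quasi-relative interior} $\qri(\Omega)$ consists of those
$x\in\Omega$ for which the closure of $\{t(w-x)\mid t\ge0,\ w\in\Omega\}$ is
a linear subspace.
\end{enumerate}
\end{Definition}

If $\Omega$ is affine or dense, then $\qri(\Omega)=\Omega$ by definition.
Moreover, a dense set lies in no closed half-space, so it cannot be separated
from any set. We recall the theorem whose extension is in question. It is not
used in any of our proofs.

\begin{Theorem}\label{NgSong} {\rm(See \cite[Theorem~3.1]{NS})} For a
nonempty PCS $Q$ and a convex set $\Omega$ with $\qri(\Omega)\ne\emptyset$,
the condition $Q\cap\qri(\Omega)=\emptyset$ is equivalent to the existence of
a closed hyperplane that separates $Q$ and $\Omega$ and does not contain
$\Omega$.
\end{Theorem}

To refute this for GPCS, it suffices to find a nonempty GPCS and a nonempty
affine set that are disjoint and cannot be separated. Let $e_1,e_2,\ldots$ be
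the unit vectors of $\ell_2$, let $c_{00}$ be their linear span, and put
$z:=(1/n)_{n\ge1}\in\ell_2\setminus c_{00}$.

\begin{Example}\label{ex1}{\rm The affine set $\Omega:=z+c_{00}$ is dense in
$\ell_2$ and misses $c_{00}$. Hence it is disjoint from the GPCS $Q:=\{0\}$
and cannot be separated from it. The line $Q:=\R e_1$ serves equally well.}
\end{Example}

A translate of $c_{00}$ is also used in \cite[Example~2.8]{LNTY}. Taking $Q$
inside $c_{00}$ and using density at the outset removes the computations made
there. That a point outside a convex set may fail to be separated from it is
well known; cf.\ \cite[Remark~3]{BC}. The next example has $\Omega$ closed.
It is an explicit instance of a classical construction (cf.\
\cite[Exercise~1.14]{Br}) and gives the assertion of \cite[Remark~2.9]{LNTY}.

\begin{Example}\label{ex2}{\rm In $\ell_2\times\ell_2$ consider the closed
affine sets
\[
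Q:=\ell_2\times\{0\},\qquad
\Omega:=\{(x,y)\mid ny_n-x_n=1\ \text{for all }n\}\ni(0,z).
\]
They are disjoint because $(-1,-1,\ldots)\notin\ell_2$. A separating
functional is bounded on one side on each of these affine sets, so it vanishes
on their direction vectors $(e_n,0)$ and $(ne_n,e_n)$. These vectors span the
dense subspace $c_{00}\times c_{00}$, so the functional would be zero. Thus
$Q$ and $\Omega$ cannot be separated.}
\end{Example}

The density argument of Example~\ref{ex1} applies in every space and to every
nonpolyhedral GPCS. The set in the following proof is Klee's ubiquitous convex
set~\cite{K}, taken modulo a subspace.

\begin{Theorem}\label{converse} Let $Q\subset X$ be a nonempty GPCS that is
not a PCS. Then $Q$ is disjoint from some dense convex set $\Omega$. In
particular, the conclusion of Theorem~\ref{NgSong} fails for $Q$ and $\Omega$.
\end{Theorem}
{\bf Proof.} After a translation, $Q=L\cap P$ with $L$ a closed linear
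subspace and $P$ a PCS. If the Hausdorff space $X/L$ were finite-dimensional,
its coordinate functionals would describe $L$ by finitely many continuous
linear equations, and $Q$ would be a PCS. So there are vectors
$v_1,v_2,\ldots$ that are linearly independent modulo $L$. Choose an algebraic
complement $W\supset L$ of their span and put
\[
\Omega:=\{w+t_1v_1+\cdots+t_nv_n\mid w\in W,\ n\ge1,\ t_i\in\R,\ t_n>0\}.
\]
This set is stable under sums and positive multiples, so it is convex. It
misses $W\supset Q$. Given $x\in X$, choose $n$ with
$x\in W+\operatorname{span}\{v_1,\ldots,v_{n-1}\}$. Then $x+tv_n\in\Omega$ for
all $t>0$, and letting $t\downarrow0$ shows that $\Omega$ is dense. \h

\section{Generalized Differentiation for Polyhedral and Generalized
Polyhedral Convex Sets and Mappings}\label{S3}

The {\em normal cone} to a convex set $\Omega\subset X$ at $\ox\in\Omega$ is
\[
N(\ox;\Omega):=\{x^*\in X^*\mid\la x^*,x-\ox\ra\le0\ \text{for all }
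x\in\Omega\}.
\]
It is a convex cone, and it grows when $\Omega$ shrinks. We abbreviate
$N(0;\Omega)$ to $N(\Omega)$. For a linear subspace $L$, the cone $N(L)$
consists of the elements of $X^*$ that vanish on $L$.

\begin{Lemma}\label{key} Let $H_i:=\{x\in X\mid\la a_i^*,x\ra\le\alpha_i\}$,
where $a_i^*\in X^*$ and $\alpha_i\ge0$ for $i=1,\ldots,m$. Then for every
linear subspace $L$ of $X$,
\[
N(L\cap H_1\cap\cdots\cap H_m)\subset N(L)+N(H_1)+\cdots+N(H_m).
\]
\end{Lemma}
{\bf Proof.} We use induction on $m$, the case $m=0$ being trivial. Take $x^*$
in the left-hand side and put $C:=L\cap H_1\cap\cdots\cap H_{m-1}$. If
$x^*\in N(C)$, the induction hypothesis gives the claim.

Otherwise $\la x^*,y\ra>0$ for some $y\in C$. For $0<t\le1$ we have $ty\in C$
and $\la x^*,ty\ra>0$, so $ty\notin H_m$, that is,
$t\la a_m^*,y\ra>\alpha_m\ge0$. Hence $\la a_m^*,y\ra>0$ and $\alpha_m=0$.

The subspace $L_0:=L\cap\ker a_m^*$ lies in $L\cap H_m$, so
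$x^*\in N(L_0\cap H_1\cap\cdots\cap H_{m-1})$. The induction hypothesis for
$L_0$ gives
\[
x^*=u^*+x_1^*+\cdots+x_{m-1}^*\quad\text{with }u^*\in N(L_0)
\text{ and }x_i^*\in N(H_i).
\]
Since $y\in H_i$ for $i<m$, we get $\la u^*,y\ra\ge\la x^*,y\ra>0$. Thus
$\lambda:=\la u^*,y\ra/\la a_m^*,y\ra$ is positive, and
$\lambda a_m^*\in N(H_m)$. Finally, $u^*-\lambda a_m^*$ vanishes on $L_0$ and
at $y$, hence on $L=L_0+\R y$. Therefore $u^*\in N(L)+N(H_m)$, as
required. \h

\medskip
The intersection rule of \cite[Theorem~4.10]{LYY} and
\cite[Theorem~3.3]{LNTY} follows by grouping terms.

\begin{Theorem}\label{main} For every PCS $P$, every GPCS $Q$, and every
$\ox\in P\cap Q$,
\[
N(\ox;P\cap Q)=N(\ox;P)+N(\ox;Q).
\]
\end{Theorem}
{\bf Proof.} The inclusion ``$\supset$'' is obtained by adding the defining
inequalities. For ``$\subset$'', translate so that $\ox=0$. Then
$Q=L\cap H_1\cap\cdots\cap H_k$ and $P=H_{k+1}\cap\cdots\cap H_m$ with $L$ and
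$H_i$ as in Lemma~\ref{key}. The cones $N(L),N(H_1),\ldots,N(H_k)$ lie in the
convex cone $N(Q)$, and $N(H_{k+1}),\ldots,N(H_m)$ lie in the convex cone
$N(P)$. So the lemma yields $N(P\cap Q)\subset N(Q)+N(P)$. \h

\begin{Remark}\label{compare}{\rm The shortest route to Theorem~\ref{main}
that we know through earlier results is to discard the inactive constraints,
restrict all functionals to $L$, and apply the Farkas lemma on $L$ with
Bartl's proof~\cite{Ba}. That proof also picks a point $y$ showing that the
last inequality is needed, and reads off the sign of the last multiplier at
$y$. In between, it replaces every functional by its composition with the
projection along $y$ onto $\ker a_m^*$, and then substitutes back.

In Lemma~\ref{key} only the subspace changes. There is no substitution to make
or undo, and the inactive constraints and the subspace of $Q$ need no separate
steps. The Farkas lemma comes out as the special case $L=X$, $\alpha_i=0$. No
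topology is used either: $L$ need not be closed, and $X^*$ may be any vector
space of linear functionals on a real vector space.}
\end{Remark}

For completeness, we now derive the remaining theorems of~\cite{LNTY}. The
auxiliary sets are the standard ones of the geometric approach
in~\cite{CMNS,LNTY,MN}.

\begin{Definition}
\begin{enumerate}
\item A mapping $F\colon X\tto Y$ (resp., a function
$f\colon X\to(-\infty,\infty]$) is {\bf\em polyhedral convex} if its graph
$\gph(F)$ (resp., its epigraph $\epi(f)$) is a PCS, and {\bf\em generalized
polyhedral convex} if that set is a GPCS.
\item Two sets, mappings, or functions form a {\bf\em mixed pair} if both are
generalized polyhedral convex and at least one is polyhedral convex.
\item If $\gph(F)$ is convex, the {\bf\em coderivative} of $F$ at
$(\ox,\oy)\in\gph(F)$ is given by
\[
D^*F(\ox,\oy)(v^*):=\{u^*\in X^*\mid(u^*,-v^*)\in N((\ox,\oy);\gph(F))\}.
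\]
\end{enumerate}
\end{Definition}

Let $\Omega_1,\Omega_2$ be a mixed pair of subsets of a space, let $T$ be a
continuous linear mapping on that space, and let $p\in\Omega_1\cap\Omega_2$.
By definition, $\xi^*$ is normal to $T(\Omega_1\cap\Omega_2)$ at $Tp$ exactly
when $\xi^*\circ T$ is normal to $\Omega_1\cap\Omega_2$ at $p$. Hence
Theorem~\ref{main} gives
\begin{equation}\label{image}
\xi^*\in N\big(Tp;T(\Omega_1\cap\Omega_2)\big)\iff
\xi^*\circ T\in N(p;\Omega_1)+N(p;\Omega_2).
\end{equation}
Note also that the product $\Omega\times Z$ of a PCS or GPCS with a whole
space is a set of the same kind, and that
$N((\ox,\oz);\Omega\times Z)=N(\ox;\Omega)\times\{0\}$.

\begin{Theorem}\label{calculus}
{\rm(See \cite[Theorems~3.7, 3.10, and 3.12]{LNTY})}
\begin{enumerate}
\item If $F_1,F_2\colon X\tto Y$ form a mixed pair and $\oy_i\in F_i(\ox)$,
then for all $v^*\in Y^*$,
\[
D^*(F_1+F_2)(\ox,\oy_1+\oy_2)(v^*)
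=D^*F_1(\ox,\oy_1)(v^*)+D^*F_2(\ox,\oy_2)(v^*).
\]
\item If $F\colon X\tto Y$ and $G\colon Y\tto Z$ form a mixed pair,
$\oy\in F(\ox)$, and $\oz\in G(\oy)$, then
\[
D^*(G\circ F)(\ox,\oz)=D^*F(\ox,\oy)\circ D^*G(\oy,\oz).
\]
\item If $F\colon X\tto Y$ and $\Theta\subset Y$ form a mixed pair and
$\oy\in F(\ox)\cap\Theta$, then the set
$F^{-1}(\Theta):=\{x\mid F(x)\cap\Theta\ne\emptyset\}$ satisfies
\[
N(\ox;F^{-1}(\Theta))=D^*F(\ox,\oy)\big(N(\oy;\Theta)\big).
\]
\end{enumerate}
\end{Theorem}
{\bf Proof.} Each part is an instance of~\eqref{image}.

(a) Take $\Omega_i:=\{(x,y_1,y_2)\mid y_i\in F_i(x)\}$,
$T(x,y_1,y_2):=(x,y_1+y_2)$, and $p:=(\ox,\oy_1,\oy_2)$. Then
$T(\Omega_1\cap\Omega_2)=\gph(F_1+F_2)$. So $(u^*,-v^*)$ is normal to this
graph at $Tp$ if and only if
\[
(u^*,-v^*,-v^*)=(u_1^*,-v^*,0)+(u_2^*,0,-v^*)
\]
for some $u_i^*\in D^*F_i(\ox,\oy_i)(v^*)$, $i=1,2$.

(b) Take $\Omega_1:=\gph(F)\times Z$, $\Omega_2:=X\times\gph(G)$,
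$T(x,y,z):=(x,z)$, and $p:=(\ox,\oy,\oz)$. Then
$T(\Omega_1\cap\Omega_2)=\gph(G\circ F)$. So $(u^*,-w^*)$ is normal to this
graph at $Tp$ if and only if
\[
(u^*,0,-w^*)=(u^*,-v^*,0)+(0,v^*,-w^*)
\]
for some $v^*\in D^*G(\oy,\oz)(w^*)$ with $u^*\in D^*F(\ox,\oy)(v^*)$.

(c) Take $\Omega_1:=\gph(F)$, $\Omega_2:=X\times\Theta$, $T(x,y):=x$, and
$p:=(\ox,\oy)$. Then $T(\Omega_1\cap\Omega_2)=F^{-1}(\Theta)$. So $u^*$ is
normal to this set at $\ox$ if and only if $(u^*,0)=(u^*,-v^*)+(0,v^*)$ for
some $v^*\in N(\oy;\Theta)$ with $u^*\in D^*F(\ox,\oy)(v^*)$. \h

\medskip
Let $f$ be convex and let $\ox\in\dom(f):=\{x\mid f(x)<\infty\}$. The
{\em subdifferential} $\partial f(\ox)$ is the set of $x^*\in X^*$ with
$\la x^*,x-\ox\ra\le f(x)-f(\ox)$ for all $x$. As in~\cite{LNTY}, put
$\lambda\odot\partial f(\ox):=\lambda\,\partial f(\ox)$ for $\lambda>0$, and
let $0\odot\partial f(\ox)$ be the singular subdifferential $N(\ox;\dom(f))$.
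The mapping $E_f(x):=[f(x),\infty)$ has graph $\epi(f)$, so the definitions
give
\begin{equation}\label{Ef}
D^*E_f(\ox,f(\ox))(\lambda)=\lambda\odot\partial f(\ox)
\quad\text{for }\lambda\ge0.
\end{equation}

\begin{Corollary} {\rm(See \cite[Corollary~3.9 and Theorem~3.14]{LNTY})}
\begin{enumerate}
\item If $f_1,f_2$ form a mixed pair and $\ox\in\dom(f_1)\cap\dom(f_2)$, then
$\partial(f_1+f_2)(\ox)=\partial f_1(\ox)+\partial f_2(\ox)$.
\item Let $f_1,\ldots,f_m$ be generalized polyhedral convex functions, all but
at most one of them polyhedral convex. Let $\gamma_i\in\R$,
$S_i:=\{x\mid f_i(x)\le\gamma_i\}$, and $\ox\in S:=S_1\cap\cdots\cap S_m$.
Then
\[
N(\ox;S)=\sum_{i:\,f_i(\ox)=\gamma_i}\ \bigcup_{\lambda\ge0}
\lambda\odot\partial f_i(\ox)
+\sum_{i:\,f_i(\ox)<\gamma_i}N(\ox;\dom(f_i)).
\]
\end{enumerate}
\end{Corollary}
{\bf Proof.} (a) Apply Theorem~\ref{calculus}(a) to
$E_{f_1}+E_{f_2}=E_{f_1+f_2}$ with $\oy_i=f_i(\ox)$ and $v^*=1$, and
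use~\eqref{Ef}.

(b) Fixing the last variable at $\gamma_i$ in the description of $\epi(f_i)$
shows that $S_i$ is a GPCS, and a PCS if $f_i$ is polyhedral convex. Repeated
use of Theorem~\ref{main} gives $N(\ox;S)=\sum_iN(\ox;S_i)$. Now
$S_i=E_{f_i}^{-1}(\Theta_i)$ with $\Theta_i:=(-\infty,\gamma_i]$, and
$N(f_i(\ox);\Theta_i)$ is $[0,\infty)$ if $f_i(\ox)=\gamma_i$ and $\{0\}$
otherwise. It remains to apply Theorem~\ref{calculus}(c) and~\eqref{Ef}. \h

\section{Subdifferentials of Optimal Value Functions}\label{S4}

Given $\varphi\colon X\times Y\to(-\infty,\infty]$ and $F\colon X\tto Y$, let
\[
\mu(x):=\inf\{\varphi(x,y)\mid y\in F(x)\},\qquad x\in X,
\]
and suppose, as in~\cite{LNTY}, that $\mu$ never takes the value $-\infty$.
The formula for $\partial\mu$ comes straight from Theorem~\ref{main}.

\begin{Theorem} {\rm(See \cite[Theorem~4.1]{LNTY})} Let $\varphi$ and $F$ form
a mixed pair. If $\ox\in\dom(\mu)$, $\oy\in F(\ox)$, and
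$\varphi(\ox,\oy)=\mu(\ox)$, then
\[
\partial\mu(\ox)=\bigcup_{(u^*,v^*)\in\partial\varphi(\ox,\oy)}
\big[u^*+D^*F(\ox,\oy)(v^*)\big].
\]
\end{Theorem}
{\bf Proof.} We have $w^*\in\partial\mu(\ox)$ if and only if
$\la w^*,x-\ox\ra\le t-\mu(\ox)$ whenever $y\in F(x)$ and $t\ge\varphi(x,y)$.
This says that $(w^*,0,-1)$ is normal to
$\epi(\varphi)\cap(\gph(F)\times\R)$ at $(\ox,\oy,\mu(\ox))$. By
Theorem~\ref{main}, it is equivalent to the existence of a decomposition
\[
(w^*,0,-1)=(u^*,v^*,-1)+(w^*-u^*,-v^*,0)
\]
whose terms are normal at that point to $\epi(\varphi)$ and to
$\gph(F)\times\R$, respectively. These two conditions read
$(u^*,v^*)\in\partial\varphi(\ox,\oy)$ and
$w^*-u^*\in D^*F(\ox,\oy)(v^*)$. \h

\end{document}
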